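# On the convergence to a single image of primal–dual hybrid gradient algorithms for total variation restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the primal–dual hybrid gradient method without extrapolation, with primal steplengths $\theta_k\to0$, $\sum\theta_k=\infty$, and dual steplengths $\tau_k\to\infty$. We ask whether its primal iterates converge when a Total Variation problem has more than one solution. We assume polyhedral constraints, a nonempty bounded solution set, and a least squares, Kullback–Leibler or $\ell_1$ data term; for the explicit variant of the method, the smooth part must have a Lipschitz gradient on the feasible set. For anisotropic Total Variation the iterates always converge. For isotropic Total Variation the answer is governed by an integer $d$, the degeneracy order of the problem. If $\theta_k$ and $1/\tau_k$ are $O(k^{-\alpha})$, the iterates converge whenever $\alpha>(2^d-1)/(2^{d+1}-1)$, a range that always extends beyond square summability. This threshold is sharp in the worst case. For each $d\ge1$ we construct a box-constrained problem of order $d$ on which, for every positive $\alpha$ up to the threshold, the iterates fail to converge with $\theta_k=(k+k_0)^{-\alpha}$, a suitable sequence $\tau_k\sim4k^\alpha$ and a suitable starting point.

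**Keywords** Primal–Dual Hybrid Gradient method · Total Variation · $\varepsilon$-subgradient method · Convergence of the iterates · Facial reduction

## 1 Introduction

Total Variation (TV) restoration [16] leads to problems of the form
$$\min_{x\in X} f(x)\equiv f_0(x)+\sum_{i=1}^N\|A_ix\|,\tag{1}$$
where $f_0$ measures the misfit to the data and $X\subseteq\mathbb R^n$ collects the constraints. For isotropic TV, $A_ix\in\mathbb R^2$ is the discrete gradient at a pixel, multiplied by the regularization parameter. For anisotropic TV, each $A_i$ has a single row. The solution set $X^*$ need not be a singleton. Uniqueness can fail in impulse noise removal, in inpainting, in deblurring with a singular operator, and for Poisson data with zero counts.

The Primal–Dual Hybrid Gradient (PDHG) method of Zhu and Chan [18] alternates a dual step of length $\tau_k$ with a primal step of length $\theta_k$. Bonettini and Ruggiero [7] interpreted it as an $\varepsilon$-subgradient method with $\varepsilon_k=O(1/\tau_k)$. They proved that $\mathrm{dist}(x^{(k)},X^*)\to0$ under the conditions

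A1 $\ \theta_k\to0$,  A2 $\ \sum_k\theta_k=\infty$,  A3 $\ \tau_k\to\infty$.

For their explicit scheme they also assume bounded subgradients. For their implicit scheme they assume that $f_0$ is locally Lipschitz and that
$$\sum_k\theta_k^2<\infty,\qquad\sum_k\theta_k/\tau_k<\infty .\tag{2}$$
They deduce convergence of the iterates only when the solution is unique. Otherwise, does the restored image settle down, or can it wander forever among the solutions?

The closest known result is the quasi-Fejér theorem for $\varepsilon$-subgradient methods [2], applied to PDHG in [6]. It gives convergence of the iterates under (2). For the subgradient method on semialgebraic functions, bounded iterates converge with steplengths of order $1/k$ [13,10]. Nonconvergent examples are known for pathological nonconvex functions [15] and under sampling noise [12]. With constant steplengths PDHG can diverge, and the usual remedies are strong convexity [11], extrapolation [9] or averaging [14]. These results do not say what happens for (1) when (2) fails.

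Set
$$q_d=\frac{2^d}{2^d-1}\quad(d\ge1),\qquad\alpha_d=\frac{2^d-1}{2^{d+1}-1}=0,\ \frac13,\ \frac37,\ \frac7{15},\dots\quad(d\ge0).$$
Under the hypotheses H1–H3 of Section 2 we attach to (1) a *degeneracy order* $d\le N$, and we prove the following.

- If $d=0$, as is always the case for anisotropic TV, A1–A3 alone imply convergence of the primal iterates.
- If $d\ge1$, it suffices to add $\sum_k\theta_k\delta_k^{q_d}<\infty$ for a nonincreasing majorant $\delta_k$ of $\theta_k+1/\tau_k$. Theorem 1 has a slightly more general condition, which strictly weakens (2). Under strict complementarity, cubes take the place of squares.
- For every $d\ge1$ there is an isotropic TV problem of order $d$ on which this condition cannot be weakened for regular steplengths with $\theta_k\tau_k\to4$ (Theorem 2).

In particular, steplengths with $\theta_k$ and $1/\tau_k$ of order $k^{-\alpha}$, $0<\alpha\le1$, guarantee convergence on all the isotropic problems considered if and only if $\alpha\ge1/2$.

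Several ideas come from elsewhere. The order $d$ counts steps of a facial reduction [8] and is modelled on Sturm's singularity degree [17]; his chain of repeated squarings also suggested our example. Lemma 1 is a Lyapunov form of the perceptron cycling theorem [5,3], related to the invariant regions of [1]. A drift along a set of minimizers caused by oscillations across it was analysed, for normalized gradient descent, in [4].

Section 2 defines the order. Section 3 proves the convergence theorem, and Section 4 specializes it to the usual noise models. Section 5 contains the nonconvergent example.

## 2 Definitions and preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, and $t_+=\max\{t,0\}$. The matrix $A$ is obtained by stacking the $A_i$. The letters $c,C$ denote positive constants independent of $k$.

We take
$$f_0(x)=\phi(Hx)+\langle h,x\rangle+\|Gx-g\|_1,$$
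where any term may be absent, and we assume throughout:

**H1** $X=\{x:\pi_j(x)\le0\ \forall j\}$ for finitely many affine functions $\pi_j$. The minimum $f^*$ is finite, and $X^*$ is nonempty and bounded.

**H2** $\phi$ is convex, proper and lower semicontinuous. Its domain is open, and there it is $C^2$ with positive definite Hessian.

**H3** (only for Algorithm 1 below) $HX\subseteq\mathrm{dom}\,\phi$, and $\nabla(\phi\circ H)$ is Lipschitz on $X$.

### 2.1 The degeneracy order

Fix $x^*\in X^*$ and Lagrange multipliers $\nu_j^*\ge0$ for the constraints, and put $t^*=Hx^*$. For $M>\max_j\nu_j^*$ write
$$F(x)=f(x)+M\sum_j\pi_j(x)_+=\phi(Hx)+\langle\ell,x\rangle+\sum_i\|u_i(x)\|+\text{const}.$$
The affine maps $u_i(x)=B_ix-c_i$, called *blocks*, are the $A_ix$, the components of $Gx-g$, and the functions $\frac M2\pi_j(x)$. A block is *scalar* if it has one row and *curved* otherwise.

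The optimality conditions give vectors $y_i^*\in\partial\|\cdot\|(u_i(x^*))$ such that
$$H^T\nabla\phi(t^*)+\ell+\sum_iB_i^Ty_i^*=0,\tag{3}$$
with $y_i^*=2\nu_j^*/M-1<1$ for the block of the $j$-th constraint. Let $\gamma_i(x)=\|u_i(x)\|-\langle y_i^*,u_i(x)\rangle\ge0$. Then
$$F(x)-f^*=\big[\phi(Hx)-\phi(t^*)-\langle\nabla\phi(t^*),Hx-t^*\rangle\big]+\sum_i\gamma_i(x).\tag{4}$$
Moreover,
$$\gamma_i(x)=0\quad\Longrightarrow\quad u_i(x)=\|u_i(x)\|\,y_i^*.\tag{5}$$
For a constraint block, (5) forces $\pi_j(x)\le0$. Hence $X^*=\{x:Hx=t^*,\ \gamma_i(x)=0\ \forall i\}$.

**Definition 1** *Set $Z_0=X^*$, $I_0=\emptyset$, and*
$$I_{j+1}=I_j\cup\{i\text{ curved}:u_i\not\equiv0\text{ on }Z_j\},\qquad Z_{j+1}=\{x:\gamma_i(x)=0\ \ \forall i\notin I_{j+1}\}.$$
*The degeneracy order $d$ is the least $j$ such that $I_{j+1}=I_j$.*

The sets $Z_j$ are convex and increasing, and $d\le N$. For isotropic TV, $I_1$ is the set of pixels at which some solution has an edge.

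If $i\in I_{j+1}\setminus I_j$, then (5) shows that $y_i^*$ is the common direction of the nonzero vectors $A_iz$, $z\in Z_j$. By (4), for $j\ge1$ the set $Z_j$ is the solution set of (1) after $\phi$ is linearized at $t^*$ and $\|A_ix\|$ is replaced by $\langle y_i^*,A_ix\rangle$ for $i\in I_j$. Thus one linearizes at the edges found so far and solves again, and $d$ counts the rounds in which new edges appear. By induction, $I_j$, $Z_j$ and $d$ do not depend on $M$ or on the multipliers.

We say that *strict complementarity* holds if one can choose $\|y_i^*\|<1$ for all curved $i\notin I_1$. By (5), this implies $d\le1$.

### 2.2 A Lyapunov function for finitely many directions

**Lemma 1** *Let $\mathcal A\subset\mathbb R^n$ be finite. There is a constant $C_{\mathcal A}$ such that for each $\epsilon>0$ there is a function $W$ with*
$$\|x\|^2\le W(x)\le\|x\|^2+C_{\mathcal A}\epsilon^2$$
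*and the following property. For each $x$ there is $z$, with $\|z\|\le\|x\|$, such that*

*(a) $W(x)\le W(x')+2\langle z,x-x'\rangle$ for all $x'$;*

*(b) $\langle a,z\rangle\ge0$ for every $a\in\mathcal A$ with $\langle a,x\rangle\ge-\epsilon$.*

*Proof.* We may assume that $\mathcal A$ contains a nonzero vector. Let $\mathcal L$ consist of $\mathbb R^n$ and all intersections of the subspaces $a^\perp$, $a\in\mathcal A$. Let $\bar a=\max\|a\|$, and let $\sigma$ be the least nonzero value of $\|P_La\|$ for $L\in\mathcal L$, $a\in\mathcal A$. Define $\rho_0=0<\rho_1<\dots<\rho_n$ by
$$\sigma\sqrt{\rho_{m+1}^2-\rho_m^2}=2(\epsilon+\bar a\rho_m).$$
These numbers are proportional to $\epsilon$. Put
$$W(x)=\max_{L\in\mathcal L}\big\{\|P_Lx\|^2+\rho_{\mathrm{codim}L}^2\big\}.$$
The bounds on $W$ are clear. Let $L$, of codimension $m$, attain the maximum at $x$, and set $z=P_Lx$. Then $2z\in\partial W(x)$, which is (a). Comparison with the subspace $\mathbb R^n$ gives $\|x-z\|\le\rho_m$.

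Suppose $\langle a,z\rangle<0$. Then $L'=L\cap a^\perp$ has codimension $m+1$, and comparison with $L'$ gives
$$\frac{\langle a,z\rangle^2}{\|P_La\|^2}=\|P_Lx\|^2-\|P_{L'}x\|^2\ge\rho_{m+1}^2-\rho_m^2 .$$
Hence $\langle a,z\rangle\le-2(\epsilon+\bar a\rho_m)$, and so $\langle a,x\rangle<-\epsilon$. This proves (b). □

## 3 The primal–dual scheme

We consider the two algorithms of [7], the first with exact subgradients of $f_0$. Both start from $x^{(0)}\in X$ and $\|y_i^{(0)}\|\le1$, and both use the dual step
$$y_i^{(k+1)}=\frac{y_i^{(k)}+\tau_kA_ix^{(k)}}{\max\{1,\|y_i^{(k)}+\tau_kA_ix^{(k)}\|\}},\qquad i=1,\dots,N.\tag{6}$$

**Algorithm 1** (primal–explicit)
$$x^{(k+1)}=P_X\big(x^{(k)}-\theta_k(g^{(k)}+A^Ty^{(k+1)})\big),\qquad g^{(k)}\in\partial f_0(x^{(k)}).\tag{7}$$

**Algorithm 2** (primal–implicit; $\iota_X$ is the indicator function of $X$)
$$x^{(k+1)}=\big(I+\theta_k\partial(f_0+\iota_X)\big)^{-1}\big(x^{(k)}-\theta_kA^Ty^{(k+1)}\big).$$

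In this section $\{x^{(k)}\}$ is generated by either algorithm, A1–A3 hold, and $\eta_k=\theta_k+1/\tau_k$. The optimality condition of the projection (6) reads
$$y_i^{(k+1)}\in\partial\|\cdot\|\Big(A_ix^{(k)}-\big(y_i^{(k+1)}-y_i^{(k)}\big)/\tau_k\Big).\tag{8}$$
In particular, as in [7, Lemma 1], $A^Ty^{(k+1)}$ is a $(4N/\tau_k)$-subgradient of $\sum_i\|A_i\cdot\|$ at $x^{(k)}$. A standard argument now gives the conclusion of [7] without (2).

**Lemma 2** $\mathrm{dist}(x^{(k)},X^*)\to0$.

*Proof.* Split $f+\iota_X=\chi+s+\psi$. For Algorithm 1 take $\chi=\iota_X$ and $s=\phi\circ H$. For Algorithm 2 take $\chi=f_0+\iota_X$ and $s=0$. The remaining terms form a convex, globally Lipschitz function $\psi$. The point $x^{(k+1)}$ is the resolvent of $\theta_k\partial\chi$ at $x^{(k)}-\theta_kw$, where $w-\nabla s(x^{(k)})$ is a bounded $(4N/\tau_k)$-subgradient of $\psi$ at $x^{(k)}$.

With $v=x^{(k+1)}-x^{(k)}$ and $z=P_{X^*}(x^{(k)})$, we have
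$$(s+\psi)(x^{(k+1)})\le(s+\psi)(z)+\langle w,x^{(k+1)}-z\rangle+C\|v\|^2+C\|v\|+4N/\tau_k,$$
$$\chi(x^{(k+1)})\le\chi(z)-\langle w,x^{(k+1)}-z\rangle+\frac{\|x^{(k)}-z\|^2-\|x^{(k+1)}-z\|^2-\|v\|^2}{2\theta_k}.$$
Add the two inequalities. For large $k$ the terms in $\|v\|$ sum to at most $C\theta_k$. Thus $D_k=\mathrm{dist}(x^{(k)},X^*)$ satisfies
$$D_{k+1}^2\le D_k^2-2\theta_k\big(f(x^{(k+1)})-f^*-C\eta_k\big).$$

Fix $\rho>0$. Since $X^*$ is compact, $f-f^*$ has a positive lower bound on the points of $X$ at distance at least $\rho$ from $X^*$. So for large $k$, either $D_{k+1}<\rho$ or $D_{k+1}^2\le D_k^2-c\theta_k$. By A2 the first alternative eventually occurs, and it then persists. □

Next we record that each block is differentiated exactly, at a nearby point. This is more information than the $\varepsilon$-subgradient inequality retains.

**Lemma 3** *If $M$ is large enough, then for all large $k$*
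$$x^{(k+1)}=x^{(k)}-\theta_kw^{(k)},\qquad w^{(k)}=H^Tp^{(k)}+\sum_iB_i^T\Delta_i^{(k)},$$
*where, for some vectors $e^{(k)},e_i^{(k)}$ of norm at most $C\eta_k$,*
$$p^{(k)}=\nabla\phi(Hx^{(k+1)}+e^{(k)})-\nabla\phi(t^*),\qquad y_i^*+\Delta_i^{(k)}\in\partial\|\cdot\|\big(u_i(x^{(k+1)})+e_i^{(k)}\big).$$

*Proof.* Since $\mathrm{dom}f_0$ is open, the sum rule shows that Algorithm 2 also has the form (7), with $g^{(k)}\in\partial f_0(x^{(k+1)})$. By Lemma 2 the iterates eventually lie in a compact subset of $\mathrm{dom}f_0$. Hence $g^{(k)}$ is bounded and $\|x^{(k+1)}-x^{(k)}\|\le C\theta_k$.

The vector $(x^{(k)}-x^{(k+1)})/\theta_k-g^{(k)}-A^Ty^{(k+1)}$ is therefore a bounded normal to $X$ at $x^{(k+1)}$. By Carathéodory's theorem it is a combination $\sum_j\nu_j\nabla\pi_j$, $\nu_j\ge0$, of linearly independent active gradients. So the $\nu_j$ are bounded uniformly in $k$. If $M$ exceeds this bound, then $2\nu_j/M-1\in\partial|\cdot|(\frac M2\pi_j(x^{(k+1)}))$ for every $j$. The claim follows by using (8) and subtracting (3). □

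From now on $M$ is fixed as in Lemma 3. Series start at a sufficiently large index, and we omit the superscript of $p$ and $\Delta_i$ within proofs.

### 3.1 Motion along the solution set

The next result shows that only the fluctuations of the dual variables at the edges can prevent convergence.

**Proposition 1** *If*
$$\sum_k\theta_k\sum_{i\in I_1}\|\Delta_i^{(k)}\|^2<\infty,\tag{9}$$
*then $\{x^{(k)}\}$ converges to a point of $X^*$.*

*Proof.* By Lemma 2 there is a cluster point $\bar x\in X^*$. Let $\mathcal N=(X^*-X^*)^\perp$, and let $J$ be the set of blocks that do not vanish identically on $X^*$. For $i\in J$, (5) gives $\|y_i^*\|=1$ and $u_i(X^*)\subseteq\mathbb R_+y_i^*$. Put
$$a_i=-B_i^Ty_i^*,\qquad\beta_i=-\langle\Delta_i,y_i^*\rangle\ge0\qquad(i\in J).$$
The vectors $H^Tp$, $B_i^T\Delta_i$ for $i\notin J$, and $B_i^T(\Delta_i+\beta_iy_i^*)$ for $i\in J$ all lie in $\mathcal N$. Therefore
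$$w^{(k)}\in\mathcal N+\sum_{i\in J}\beta_ia_i .$$

Let $\mathcal A$ consist of the $a_i$, a basis of $\mathcal N$, and the negatives of the basis vectors. Fix $\epsilon>0$, and let $z$ be the vector that Lemma 1 associates with $x^{(k+1)}-\bar x$. By Lemma 2, $P_{\mathcal N}(x^{(k+1)}-\bar x)\to0$, so (b) gives $z\perp\mathcal N$ for large $k$.

Suppose $\langle a_i,z\rangle<0$ for some $i\in J$. By (b),
$$\langle y_i^*,u_i(x^{(k+1)})\rangle>\epsilon+\langle y_i^*,u_i(\bar x)\rangle\ge\epsilon .$$
For large $k$, Lemma 3 then shows that $y_i^*+\Delta_i$ is a unit vector having positive inner product with $y_i^*$. If the block is scalar, this means $\beta_i=0$. If it is curved, then $i\in I_1$ and $\beta_i=\frac12\|\Delta_i\|^2$. Since $z$ is bounded, (a) yields
$$W(x^{(k+1)}-\bar x)\le W(x^{(k)}-\bar x)+C\theta_k\sum_{i\in I_1}\|\Delta_i\|^2 .$$
By (9), $W(x^{(k)}-\bar x)$ converges. Its limit is at most $C_{\mathcal A}\epsilon^2$, because $\bar x$ is a cluster point. Hence $\limsup_k\|x^{(k)}-\bar x\|^2\le C_{\mathcal A}\epsilon^2$ for every $\epsilon>0$. □

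### 3.2 The dual variables at the edges

**Proposition 2** *Let $d\ge1$. Assume that, for some positive nonincreasing sequence $\{\delta_k\}$,*
$$\sum_k\theta_k\Big[\delta_k^{\,q_d}+(\theta_k+1/\tau_k-\delta_k)_+\Big]<\infty .\tag{10}$$
*Then (9) holds.*

*Proof.* We measure the distance of the iterates from a small ball around a moving, nearly optimal image, in which all the edges of $I_d$ are present. Note that $\delta_k\to0$, by A2 and (10).

*Step 1: classification of the blocks.* Choose $z^j$ in the relative interior of $Z_j$, $0\le j\le d$. For $i\notin I_j$, the function $\|u_i\|$ is affine and nonnegative on $Z_j$. So it either vanishes on $Z_j$ or is positive at $z^j$.

Split the blocks outside $I_d$ into the set $S$ of those vanishing on $Z_d$ and the set $T$ of the others. Since $I_{d+1}=I_d$, the blocks in $T$ are scalar. Let $Q$ be the orthogonal projector onto $(\bigcap_{i\in S}\ker B_i)^\perp$. We claim that
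$$\sum_{i\in S}\gamma_i(x)\ge c\,\|Q(x-z^0)\|\qquad\text{for all }x.\tag{11}$$
The left side is a continuous, positively homogeneous function of $Q(x-z^0)$. If it vanishes, then $z^d+t(x-z^0)\in Z_d$ for small $t>0$, because the blocks in $T$ keep their signs. The blocks in $S$ vanish at that point, so $Q(x-z^0)=0$. Compactness of the unit sphere gives (11).

*Step 2: the Lyapunov function.* Let $K_0,K\ge1$ be constants, to be chosen in this order. At iteration $k$ put
$$E=(K\delta_k)^{q_d},\qquad\lambda_j=E^{1-2^{-j}},\qquad\zeta_k=z^0+\sum_{j=1}^d\lambda_j(z^j-z^0).$$
Thus $\lambda_0=1$, $\lambda_d=K\delta_k$ and $\lambda_{j+1}^2=E\lambda_j$. For large $k$ the $\lambda_j$ decrease with $j$, and $\zeta_k$ is a convex combination in which $z^j$ has weight at least $\lambda_j/2$.

Let $\mathcal B_k$ be the ball of radius $K_0\delta_k$ about the origin in the range of $Q$, and let
$$V_k(x)=\tfrac12\,\mathrm{dist}(x-\zeta_k,\mathcal B_k)^2 .$$
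Write $x=x^{(k+1)}$ and $v=\nabla V_k(x)=x-\zeta_k-P_{\mathcal B_k}(x-\zeta_k)$. By convexity,
$$V_k(x^{(k+1)})\le V_k(x^{(k)})-\theta_k\langle w^{(k)},v\rangle .\tag{12}$$

*Step 3: a lower bound for $\langle w^{(k)},v\rangle$.* By Lemma 3,
$$\langle\Delta_i,u_i(x)+e_i\rangle=\|u_i(x)+e_i\|-\langle y_i^*,u_i(x)+e_i\rangle\ge0.$$
Also, $\nabla\phi$ is Lipschitz and strongly monotone near $t^*$. Hence
$$\begin{aligned}\langle\Delta_i,u_i(x)\rangle&\ge-C\eta_k\|\Delta_i\|,\\ \langle\Delta_i,u_i(x)\rangle&\ge\gamma_i(x)-C\eta_k,\\ \langle p,Hx-t^*\rangle&\ge c\|p\|^2-C\eta_k\|p\|.\end{aligned}\tag{13}$$
Since $\Delta_i$ and $p$ are bounded, we may replace $\eta_k$ by $\delta_k$ in (13) at the cost of additive errors $C(\eta_k-\delta_k)_+$. We leave these errors out of the cases below and restore them in (15).

*Blocks in $S$.* As $Q\zeta_k=Qz^0$, we have $Qv=\kappa Q(x-z^0)$ with $\kappa\in[0,1]$, and $\kappa>0$ only if $\|Q(x-z^0)\|>K_0\delta_k$. So $B_iv=\kappa u_i(x)$ for $i\in S$. By (11) and (13),
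$$\sum_{i\in S}\langle\Delta_i,B_iv\rangle\ge\kappa(cK_0-C)\delta_k,$$
with $c,C$ independent of $K_0$ and $K$. Fix $K_0$ so that this is nonnegative.

For every other block, $\|v-(x-\zeta_k)\|\le K_0\delta_k$ and (13) give
$$\langle\Delta_i,B_iv\rangle\ge-\langle\Delta_i,u_i(\zeta_k)\rangle-C_1\delta_k\|\Delta_i\|,\tag{14}$$
with $C_1$ independent of $K$.

*Blocks in $T$.* Here $y_i^*=\pm1$ and $-\Delta_iy_i^*=|\Delta_i|$. Moreover, $u_i(\zeta_k)=\rho y_i^*$ with $\rho\ge K\delta_k|u_i(z^d)|$. Fix $K$ so large that the right side of (14) is nonnegative for all $i\in T$.

*Blocks in $I_{j+1}\setminus I_j$, $0\le j<d$.* Since $z^0,\dots,z^j\in Z_j$, (5) gives $u_i(\zeta_k)=\rho y_i^*+O(\lambda_{j+1})$ with $\rho\ge c\lambda_j$. From $\|y_i^*+\Delta_i\|\le1=\|y_i^*\|$ we get $-\langle\Delta_i,y_i^*\rangle\ge\frac12\|\Delta_i\|^2$. As $\delta_k\le\lambda_{j+1}$, (14) and Young's inequality yield
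$$\langle\Delta_i,B_iv\rangle\ge c\lambda_j\|\Delta_i\|^2-C\lambda_{j+1}\|\Delta_i\|\ge\tfrac c2\lambda_j\|\Delta_i\|^2-CE .$$

*The smooth term.* We have $Hv=Hx-t^*+O(\lambda_1)$. Thus
$$\langle p,Hv\rangle\ge c\|p\|^2-C\lambda_1\|p\|\ge-C\lambda_1^2=-CE.$$

Adding all the contributions and restoring the errors,
$$\langle w^{(k)},v\rangle\ge c\sum_{i\in I_1}\|\Delta_i\|^2-C\big[\delta_k^{\,q_d}+(\eta_k-\delta_k)_+\big].\tag{15}$$

*Step 4: summation.* The iterates are bounded, so
$$V_{k+1}(x^{(k+1)})-V_k(x^{(k+1)})\le C\big(\|\zeta_{k+1}-\zeta_k\|+\delta_k-\delta_{k+1}\big).$$
The right side is summable, because $\delta_k$ and the $\lambda_j$ are monotone in $k$. Summing (12), and using (15), (10) and $V_k\ge0$, we obtain (9). □

If $d=0$, then $I_1=\emptyset$ and (9) is trivial. The two propositions therefore prove our first main result.

**Theorem 1** *Assume H1, H2 and A1–A3, and also H3 in the case of Algorithm 1. If $d=0$, or if $d\ge1$ and (10) holds for some positive nonincreasing $\{\delta_k\}$, then the sequence $\{x^{(k)}\}$ generated by Algorithm 1 or 2 converges to a solution of (1).*

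Taking $\delta_k=C(k+1)^{-\alpha}$ and noting that $\alpha_d=1/(1+q_d)$ for $d\ge1$, we obtain the following.

**Corollary 1** *Assume H1, H2 and A2, and also H3 in the case of Algorithm 1. If $\theta_k$ and $1/\tau_k$ are $O(k^{-\alpha})$ with $\alpha>\alpha_d$, then $\{x^{(k)}\}$ converges to a solution. In particular, $\alpha=1/2$ always suffices, and $\alpha>1/3$ suffices under strict complementarity.*

**Remark.** Condition (2) implies (10), with $\delta_k=2^{-k}$. The proofs also cover the projected subgradient method for (1), which corresponds to $1/\tau_k=0$ in (8).

## 4 Applications to Total Variation image restoration problems

In each case below $X$ is a nonempty polyhedron. Theorem 1 gives convergence under A1–A3 for anisotropic TV, and under A1–A3 and (10) for isotropic TV.

### 4.1 Gaussian noise

For $f_0(x)=\frac12\|Hx+b-g\|^2$, H2 and H3 hold. If $\ker A\cap\ker H=\{0\}$, then $f$ is coercive and H1 holds. This kernel condition does not imply uniqueness, although this is stated in [7, §4.1]. For instance,
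$$\tfrac12x_1^2+\tfrac12(x_3-3)^2+|x_2-x_1|+|x_3-x_2|$$
is minimized by $(1,t,2)$ for every $t\in[1,2]$. Theorem 1 gives convergence of the iterates without uniqueness.

### 4.2 Poisson noise

Let $H$, the background $b$ and the counts $g$ be nonnegative, let $X\subseteq\mathbb R^n_+$, and assume H1. Up to a constant, the Kullback–Leibler divergence is
$$-\sum_{g_i>0}g_i\ln(Hx+b)_i+\sum_i(Hx)_i .$$
We define $\phi$ by the first sum, keeping only the rows with $g_i>0$, and regard the second sum as the linear term. Then H2 holds, so Theorem 1 applies to Algorithm 2. If $b>0$, H3 holds too. The theorem then applies to Algorithm 1, with no a priori assumption that the iterates are bounded.

### 4.3 Impulse noise

For $f_0(x)=\|x-g\|_1$, the function $f$ is coercive and $\phi$ is absent. Thus H1–H3 hold, and Theorem 1 applies to both algorithms.

## 5 Sharpness of the steplength condition

### 5.1 The test problem

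Fix $d\ge1$, and put $q=q_d$ and $R=4^{d+2}$. On a $(2d+3)\times(2d+3)$ grid consider the standard isotropic TV
$$\sum_{i,j}\big\|(x_{i+1,j}-x_{i,j},\ x_{i,j+1}-x_{i,j})\big\|,$$
with differences that leave the grid set to zero. The box $X$ describes an inpainting problem:

- the antidiagonal pixels $v_l=x_{d+2+l,\,d+2-l}$, $|l|\le d$, are free in $[-1,R+3]$;
- the pixels $(i,2d+3-i)$, $1\le i\le d+1$, and the pixel $(1,2d+3)$ are fixed at $R+2$;
- all other pixels are fixed at $0$.

Set $\xi_j=v_j$ and $\tilde\xi_j=R+2-v_{-j}$ for $0\le j\le d$. We call these two lists *chains*; they share the pixel $v_0$. On $X$ the TV equals, up to a constant,
$$\sum_{j=0}^{d-1}\Big(\|(\xi_j,\xi_{j+1})\|+\|(\tilde\xi_j,\tilde\xi_{j+1})\|\Big)+|\xi_d|+|\tilde\xi_d|+\sqrt2\sum_{l=-d}^d|v_l| .$$
Take the data term
$$f_0=-\sum_{j=0}^{d-1}(\xi_j+\tilde\xi_j)-\sqrt2\sum_{l=-d}^{d-1}v_l,$$
which is linear up to a constant. Let $\Psi(s,t)=\sqrt{s^2+t^2}-s$. This function is nonnegative, and it vanishes exactly when $t=0\le s$. Up to a constant,
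$$f=\sum_{j=0}^{d-1}\Big(\Psi(\xi_j,\xi_{j+1})+\Psi(\tilde\xi_j,\tilde\xi_{j+1})\Big)+(1+\sqrt2)|\xi_d|+|\tilde\xi_d|+\sqrt2\sum_{l=-d}^{d-1}(|v_l|-v_l).\tag{16}$$
Thus $X^*$ is the segment on which $0\le\xi_0\le R+2$ and $\xi_j=\tilde\xi_j=0$ for $j\ge1$. Hypotheses H1–H3 hold.

**Lemma 4** *This problem has order $d$.*

*Proof.* We use the description of $Z_j$ given after Definition 1. Linearizing the norm in a term $\Psi$ or $|v_l|-v_l$ deletes that term from (16).

By induction on $j<d$, the terms $\Psi$ deleted in the problem defining $Z_j$ are those of index less than $j$. The remaining ones force $\xi_l=\tilde\xi_l=0$ for $l>j$, while $\xi_j$ and $\tilde\xi_j$ may be positive. So the blocks $(\xi_j,\xi_{j+1})$ and $(\tilde\xi_j,\tilde\xi_{j+1})$, and the block of $\sqrt2|v_j|$, first appear in $I_{j+1}$.

The blocks of $\sqrt2|v_l|$ with $l<0$ lie in $I_1$. Blocks that are constant on $X$ lie in $I_1$ or never appear. The blocks giving $|\xi_d|$ and $|\tilde\xi_d|$ vanish on every $Z_j$ and never appear. Hence $I_{d-1}\ne I_d=I_{d+1}$. □

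### 5.2 Nonconvergent iterates

**Theorem 2** *Let $d\ge1$, and let $\{\theta_k\}$ be positive and nonincreasing, with*
$$\theta_k\to0,\qquad\frac1{\theta_{k+1}}-\frac1{\theta_k}\to0,\qquad\sum_k\theta_k^{\,1+q_d}=\infty .$$
*For every sufficiently large $k_0$ there are a starting point $(x^{(k_0)},y^{(k_0)})$ and dual steplengths $\{\tau_k\}_{k\ge k_0}$, with $\theta_k\tau_k\to4$, for which Algorithms 1 and 2 generate on problem (16) the same nonconvergent sequence $\{x^{(k)}\}_{k\ge k_0}$.*

These steplengths satisfy A1–A3. If the series were finite, Theorem 1 with $\delta_k=C\theta_k$ would give convergence. The hypotheses hold for $\theta_k=k^{-\alpha}$ with $0<\alpha\le\alpha_d$, so the threshold in Corollary 1 is exact.

The mechanism is as follows. The end of each chain oscillates with amplitude of order $\theta_k$. Each chain turns this into a force of order $\theta_k^q$ on the shared pixel, and the two forces are opposite. Small changes of $\tau_k$ regulate one of the amplitudes, and so decide which force prevails.

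*Proof.* *Step 1: the recursion.* Since $f_0$ is affine, the two algorithms coincide. The bounds below keep the free pixels inside $(-1,R+3)$, so $P_X$ acts only on the fixed pixels.

Up to the order and sign of the components, let $(a_j,b_j)$ and $(\tilde a_j,\tilde b_j)$ be the dual variables of $(\xi_j,\xi_{j+1})$ and $(\tilde\xi_j,\tilde\xi_{j+1})$. Every other block involving a free pixel maps $X$ into a line through the origin. We start its dual variable on that line, where it remains, and regard it as a number in $[-1,1]$.

For the terms $\sqrt2|v_l|$ with $l<d$, this number starts at $1$. It stays there, because $v_l$ will remain positive. Let $\sigma,\sigma',\tilde\sigma$ be the dual variables of $|\xi_d|$, $\sqrt2|\xi_d|$, $|\tilde\xi_d|$. Writing $+$ for the next iterate, we have
$$\begin{aligned}
\xi_0^+&=\xi_0+\theta_k\big[(1-a_0^+)-(1-\tilde a_0^+)\big],\\
\xi_j^+&=\xi_j+\theta_k(1-a_j^+-b_{j-1}^+)\qquad(1\le j<d,\text{ and likewise for }\tilde\xi_j),\\
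\xi_d^+&=\xi_d-\theta_k\big(\sigma^++\sqrt2(\sigma')^++b_{d-1}^+\big),\\
\tilde\xi_d^+&=\tilde\xi_d-\theta_k(\tilde\sigma^++\tilde b_{d-1}^+).
\end{aligned}\tag{17}$$

*Step 2: the invariant region.* Put $\mu_-=4^{-d-1}/R$ and $\mu_+=4^{d+1}/R=1/4$. In Step 6 we choose numbers $\mu_k\in[\mu_-,\mu_+]$ with
$$|\ln(\mu_{k+1}/\mu_k)|\le\theta_k/20,\tag{18}$$
where $\mu_{k+1}$ depends only on the iterates up to index $k$. Set $(U,m)=(R,\theta_k)$ for the first chain and $(U,m)=(1,\mu_k\theta_k)$ for the second. For each chain define
$$e_j=q(1-2^{-j}),\qquad\underline r_j=4^jU\Big(\frac{m}{4^dU}\Big)^{e_j},\qquad\bar r_j=2U\Big(\frac mU\Big)^{e_j}.$$
Here $0=e_0<\dots<e_d=1$. By concavity $e_j\ge j/d$, so $\underline r_j\le\bar r_j/2$. Both bounds are of order $\theta_k^{e_j}$. They equal $U$ and $2U$ for $j=0$, and $m$ and $2m$ for $j=d$. For $1\le j<d$,
$$\Big(\frac{\bar r_{j+1}}{\bar r_j}\Big)^2=\frac{\bar r_j}{\bar r_{j-1}},\qquad\Big(\frac{\underline r_{j+1}}{\underline r_j}\Big)^2=4\,\frac{\underline r_j}{\underline r_{j-1}}.\tag{19}$$

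We choose $\tau_k\in[3/\theta_k,5/\theta_k]$ inductively so that, at every iteration,

(i) $\underline r_j\le\xi_j\le\bar r_j$ for $0\le j<d$, and likewise for the second chain;

(ii) $\xi_d=(-1)^k\omega_k\theta_k$ with $1\le\omega_k\le1.4$;

(iii) $\tilde\xi_d=(-1)^k\mu_k\theta_k$.

At $k=k_0$ take $\mu_{k_0}=\mu_-$, $\xi_0=R+\frac12$, $\omega_{k_0}=1.2$, and any values satisfying (i) and (iii) for the other free pixels. Take $(a_j,b_j)=(\tilde a_j,\tilde b_j)=(1,0)$, $\sigma=\sigma'=0$ and $\tilde\sigma=-2(-1)^{k_0}\mu_{k_0}$.

Below, $o(1)$ denotes a quantity bounded by a null sequence that depends only on $d$ and $\{\theta_k\}$, and not on $k_0$. All such quantities are therefore uniformly small when $k_0$ is large. By hypothesis, $\theta_k/\theta_{k+1}=1+o(\theta_k)$.

Assume (i)–(iii) up to iteration $k$, and let $\theta_k\tau_k\in[3,5]$. For $j<d$, both $1/(\tau_k\xi_j)$ and $\xi_{j+1}/\xi_j$ are $o(1)$. By (6), $(a_j^+,b_j^+)$ is then a unit vector with $a_j^+>0$ and $b_j^+=o(1)$, whatever the old dual variable was. The same argument at the previous iteration, or the initialization, gives $b_j=o(1)$. Since $\tau_k|\xi_{j+1}|\ge3\mu_-$, formula (6) now yields, for both chains,
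$$b_j^+=(1+o(1))\frac{\xi_{j+1}}{\xi_j},\qquad1-a_j^+=\Big(\frac12+o(1)\Big)\Big(\frac{\xi_{j+1}}{\xi_j}\Big)^2 .\tag{20}$$

*Step 3: choice of $\tau_k$, and (iii).* We require
$$\tilde\sigma+\tau_k\tilde\xi_d+\tilde b_{d-1}^+=(-1)^k\big(\mu_k+\mu_{k+1}\theta_{k+1}/\theta_k\big).\tag{21}$$
If (21) holds, then $\tilde\sigma+\tau_k\tilde\xi_d=2(-1)^k\mu_k+o(1)$. This number lies in $(-1,1)$, so it equals $\tilde\sigma^+$, and (17) gives (iii) at $k+1$.

By the same computation at the previous iteration, or by the initialization, $\tilde\sigma=-2(-1)^k\mu_k+o(1)$. After division by $(-1)^k\mu_k$, equation (21) therefore reads $\theta_k\tau_k-4+o(1)=0$, and its left side is continuous in $\tau_k$. By the intermediate value theorem it has a solution in $[3/\theta_k,5/\theta_k]$. This solution satisfies $\theta_k\tau_k=4+o(1)$.

*Step 4: property (ii).* Since $\tau_k|\xi_d|\ge3$, we have $\sigma^+=(\sigma')^+=(-1)^k$. Put $\kappa_k=\theta_k/\xi_{d-1}$. Then $\kappa_k=o(1)$ and $\kappa_k\ge\theta_k/(2R)$, so (17) and (20) give
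$$\omega_{k+1}=1+\sqrt2-\omega_k+\kappa_k(\omega_k+o(1)).\tag{22}$$
Hence $\omega_{k+1}\ge1+\sqrt2-1.4>1$. If $\omega_k\ge1.1$, then (22) also gives $\omega_{k+1}<1.4$.

If $\omega_k<1.1$, then $k>k_0$, and (22) at $k-1$ gives $\omega_{k-1}>1.3$. One iteration changes $\xi_{d-1}$ by $O(\theta_k)=o(\xi_{d-1})$, so $\kappa_{k-1}=(1+o(1))\kappa_k$. Subtracting the two instances of (22),
$$\omega_{k+1}-\omega_{k-1}=\kappa_k\big(\omega_k-\omega_{k-1}+o(1)\big)<0 .$$
Thus $\omega_{k+1}\le1.4$ in this case too.

*Step 5: property (i) for $1\le j<d$.* The argument is the same for both chains. By (18) and $\theta_k/\theta_{k+1}=1+o(\theta_k)$, one iteration changes $\underline r_j$ and $\bar r_j$ by a relative amount at most $\theta_k/(10U)$. It changes $\xi_j$ by a relative amount $o(1)$. So the upper bound needs checking only when $\xi_j\ge0.9\,\bar r_j$, and the lower bound only when $\xi_j\le1.1\,\underline r_j$.

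In the first case, (19) and (20) give
$$1-a_j^+-b_{j-1}^+\le\Big(\frac1{2\cdot0.81}-0.9+o(1)\Big)\frac{\bar r_j}{\bar r_{j-1}}\le-\frac{\bar r_j}{8U},$$
so that $\xi_j^+\le\bar r_j\big(1-\theta_k/(8U)\big)\le\bar r_j^+$. In the second case,
$$1-a_j^+-b_{j-1}^+\ge\Big(\frac2{1.21}-1.1+o(1)\Big)\frac{\underline r_j}{\underline r_{j-1}}\ge\frac{\underline r_j}{2U},$$
so that $\xi_j^+\ge\underline r_j\big(1+\theta_k/(2U)\big)\ge\underline r_j^+$.

*Step 6: the shared pixel.* For each chain, $\underline r_1/(2U)\le|\xi_1|/\xi_0\le\bar r_1/U$. By (20),
$$(2+o(1))\Big(\frac m{4^dU}\Big)^q\le1-a_0^+\le(2+o(1))\Big(\frac mU\Big)^q .$$
The first line of (17) and the values of $\mu_\pm$ now show that $|\xi_0^+-\xi_0|\le C\theta_k^{1+q}$, and that
$$\xi_0^+-\xi_0\ge c\,\theta_k^{1+q}\ \text{ if }\mu_k=\mu_-,\qquad\xi_0^+-\xi_0\le-c\,\theta_k^{1+q}\ \text{ if }\mu_k=\mu_+,\tag{23}$$
with $c,C$ depending only on $d$.

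We alternate two phases. In the first, $\mu_k$ moves to $\mu_-$ as fast as (18) allows and stays there until $\xi_0\ge R+\frac23$. In the second, it moves to $\mu_+$ and stays there until $\xi_0\le R+\frac13$.

During each passage between $\mu_-$ and $\mu_+$, the sum of the $\theta_k$ is at most $20\ln(\mu_+/\mu_-)+1$. So $\xi_0$ moves by at most $C\theta_{k_0}^q$ during a passage. For large $k_0$ it follows that $\xi_0\in[R,R+1]$ and $\tilde\xi_0\in[1,2]$ at all times. This is (i) for $j=0$, and it closes the induction.

By (23) and $\sum\theta_k^{1+q}=\infty$, every phase ends. Hence the pixel $v_0$ is infinitely often at most $R+\frac13$, and infinitely often at least $R+\frac23$. □

**Remark.** The example fits the models of Section 4. After the substitution $x\mapsto R+3-x$, we have $X\subseteq\mathbb R^n_+$ and, up to a constant, $f_0(x)=\langle h,x\rangle$ with $h\ge0$. On $X$ this is both the weighted $\ell_1$ misfit $\|\mathrm{diag}(h)x\|_1$ and the Kullback–Leibler divergence for $H=\mathrm{diag}(h)$ with zero counts.

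## 6 Conclusions

Under H1–H3, the conditions A1–A3 always drive the PDHG iterates to the solution set, but whether they must select one image depends on the discretization of the TV. In the anisotropic case they do. In the isotropic case, the curvature of the Euclidean norm can convert oscillations across the solution set into a drift along it. For regular steplengths with $\tau_k$ of order $1/\theta_k$, the exact condition for convergence on all problems of order $d\ge1$ is $\sum_k\theta_k^{1+q_d}<\infty$. The exponents $3,\frac73,\frac{15}7,\dots$ decrease to the classical value $2$ without reaching it.

The sharpness statement concerns the worst problem of each order. Its dual steplengths form a fixed sequence asymptotic to $4/\theta_k$, but they are tailored to the example. We do not know whether the primal iterates can fail to converge when $\theta_k=k^{-\alpha}$ and $\theta_k\tau_k$ is exactly constant.
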